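\documentclass[11pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sech}{sech}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title[TAP-Plefka principle for the Ising SK model]{The TAP-Plefka variational principle for the Ising SK model in an external field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove Plefka's conjecture for the Sherrington-Kirkpatrick model with Ising spins and Gaussian couplings. At every positive temperature and in every constant external field, the limiting free energy is the maximum of the classical TAP free energy over the magnetizations that satisfy Plefka's condition. No further constraint is needed, even when replica symmetry is broken. The proof uses the Parisi formula and Lopatto's recent theorem that the Parisi measure is supported on an interval.
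\end{abstract}

\maketitle

\section{Introduction}

Thouless, Anderson and Palmer (TAP) \cite{TAP} proposed to compute the free energy of the Sherrington-Kirkpatrick (SK) model \cite{SK} from an explicit function of the magnetizations. At low temperature the unrestricted maximum of this function can be too large, so some magnetizations have to be discarded. Plefka \cite{Plefka} derived a convergence condition that is meant to say which ones. Belius and Kistler \cite{BK} cast this prescription as a variational principle and proved it for spherical spins. For Ising spins the free energy is given by the Parisi formula \cite{Guerra,Talagrand}, and several TAP representations are known, but they involve either the Parisi measure or a stronger constraint than Plefka's. The statement that Plefka's condition alone suffices is recorded as a prediction in \cite[Section 1.1]{CP}, and is discussed as Plefka's conjecture in \cite{CPS}. We prove it here for all temperatures and all constant fields.

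Let $g_{ij}$ be independent standard Gaussians, and set
\[
H_N(m)=\frac1{\sqrt{2N}}\sum_{i,j=1}^Ng_{ij}m_im_j,\qquad
F_N(\beta,h)=\frac1N\log\sum_{\sigma\in\{-1,1\}^N}e^{\beta H_N(\sigma)+h\sum_i\sigma_i}.
\]
For $m\in[-1,1]^N$ let $q(m)=N^{-1}\sum_im_i^2$. The TAP free energy is
\[
H_{TAP}(m)=\beta H_N(m)+h\sum_{i=1}^Nm_i+\sum_{i=1}^NS(m_i)+N\frac{\beta^2}4\bigl(1-q(m)\bigr)^2,
\]
where $S(m)=-\frac{1+m}2\log\frac{1+m}2-\frac{1-m}2\log\frac{1-m}2$. Let $\cP_N$ be the set of $m\in[-1,1]^N$ that satisfy Plefka's condition
\begin{equation}\label{eq:plefka}
\frac{\beta^2}N\sum_{i=1}^N(1-m_i^2)^2\le1.
\end{equation}

\begin{thm}\label{thm:main}
For every $\beta>0$ and $h\in\mathbb R$,
\[
\Bigl|F_N(\beta,h)-\frac1N\max_{m\in\cP_N}H_{TAP}(m)\Bigr|\to0\quad\text{in probability.}
\]
\end{thm}

The proof gives the same result with strict inequality in \eqref{eq:plefka}. The theorem also extends to the model with a ferromagnetic term $\frac{J_0}{2N}(\sum_i\sigma_i)^2$, $J_0\ge0$, if the same term is added to $H_{TAP}$. To see this, write $x^2/2=\max_y(xy-y^2/2)$ and apply the theorem with field $h+J_0y$ for $y$ in a fine grid.

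One ingredient of the proof is the following explicit bound on the Parisi measure $\zeta$, which is uniform in the field.

\begin{prop}\label{prop:parisi}
Let $\beta>0$ and $h>0$, and let $q_+$ be the largest point in the support of $\zeta$. Then $\beta^2(1-q_+)\le2$, and
\[
\zeta([0,q])\le\min\Bigl\{\frac{10}{17},\ \frac{0.783}{\beta\sqrt{1-q}}\Bigr\}\qquad\text{for all }q<q_+.
\]
\end{prop}

\subsection{Discussion}

\subsubsection{Ising and spherical spins}
On the sphere, Plefka's condition is a lower bound on $q(m)$, and it holds exactly when the system recentered at $m$ is at high temperature \cite{BK}. The TAP value of each admissible $m$ is therefore realized by configurations around $m$.

For Ising spins, \eqref{eq:plefka} expresses only the local stability of the recentered system. Chen, Panchenko and Subag \cite{CPS} show that it is necessary for the classical TAP correction to be the true one, and they expect that it is not sufficient. Accordingly, we do not try to validate the TAP correction at each point of $\cP_N$. We show that no point of $\cP_N$ has enough energy to push $H_{TAP}$ above the free energy. At low temperature this requires a global argument, because \eqref{eq:plefka} allows $1-q(m)$ to be as large as $1/\beta$, whereas $1-q_+\le2/\beta^2$.

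\subsubsection{Scope of the result}
The statement of Theorem \ref{thm:main} does not refer to the Parisi formula, but the proof does. It does not provide the direct derivation asked for in \cite{CP}. The estimates are specific to the $2$-spin Ising model in a constant field. For mixed models even the local stability criterion for replica symmetry can fail \cite{MS}.

\subsubsection{Previous work in the mathematical literature}
The closest result is due to Chen and Panchenko \cite{CP}, who proved the TAP variational formula with \eqref{eq:plefka} replaced by $q(m)\ge q_+-o(1)$. The new part of Theorem \ref{thm:main} concerns the points of $\cP_N$ with $q(m)<q_+$. Building on Subag's multi-replica method \cite{Subag}, the paper \cite{CPS} gives a representation with a generalized TAP correction. It also gives one with the classical correction, under a continuum of constraints whose infinitesimal version is \eqref{eq:plefka}.

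Bolthausen \cite{Bolthausen} constructed approximate solutions of the TAP equations in the de Almeida-Thouless region, and the Hessian of $H_{TAP}$ at these points is studied in \cite{GSS}. Belius \cite{Belius} gave a geometric proof that the unconstrained TAP maximum is an upper bound for the free energy. The spherical theorem was extended to general interaction matrices in \cite{BBF}.

Lopatto proved replica symmetry up to the de Almeida-Thouless line \cite{L1} and determined the structure of the Parisi measure beyond it \cite{L2,L3}. We use the connectedness of the support from \cite{L3}. Monotonicity properties of the Parisi solution are central to \cite{L2,L3}, and Section \ref{sec:shape} is in the same spirit. The first step in the proof of Lemma \ref{lem:start} is a variant of the bound $h<\beta^2q$ used in \cite{L1}.

\subsection{A word on the proof}
The lower bound for the TAP maximum is proved in Section \ref{sec:lower}. It follows from \cite{CP}, because maximizers with $q(m)\approx q_+$ nearly satisfy \eqref{eq:plefka}.

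For the upper bound, in Section \ref{sec:upper}, we fix $q<q_+$ and put $D=\beta^2(1-q)$. We introduce a multiplier $\lambda$ for the constraint $q(m)=q$ and a multiplier $\nu$ for \eqref{eq:plefka}. We then apply Guerra's bound, using the Parisi measure of the original model restricted to $[0,q)$. This bounds the excess of the TAP maximum over the free energy by a one-dimensional integral against the law of the Parisi diffusion.

The bound vanishes at $q_+$. When $D$ is large, an explicit choice of multipliers makes it negative. In between, we optimize the multipliers and show that the bound can only decrease as $q$ decreases. The inequality behind this step is proved in Section \ref{sec:ineq}.

Both regimes depend on how fast the density of the diffusion can grow away from the origin. We obtain an exponential bound, whose rate is given by Proposition \ref{prop:parisi}, and a linear bound, which follows from marginal stability by a maximum principle. The constants matter, so several steps end with the evaluation of explicit elementary functions or series. All of these can be checked with a calculator.

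\section{Notation and basic facts}

Both terms in Theorem \ref{thm:main} are even and $1$-Lipschitz in $h$, so we assume $h>0$ throughout. By Gaussian concentration, $F_N$ and all the normalized maxima below differ from their expectations by $o(1)$ in probability.

Let $L=\beta^2$. We measure overlaps in the time variable $t=Lq$, and put $\gamma(t)=\zeta([0,t/L])$. Primes denote derivatives in the space variable. Let $\Phi$ solve
\begin{equation}\label{eq:pde}
\partial_t\Phi=-\tfrac12\bigl(\Phi''+\gamma\,\Phi'^2\bigr),\qquad\Phi(L,x)=\log2\cosh x.
\end{equation}
The Parisi formula says that $F_N\to F:=\Phi(0,h)-\frac1{2L}\int_0^Lt\gamma(t)\,dt$. Set
\[
M=\Phi',\qquad w=\Phi'',\qquad U=1-M^2,\qquad r=w/U,\qquad r_0(t)=r(t,0).
\]
The function $\Phi$ is even and smooth in $x$, with bounded derivatives of every positive order, and $|M|<1$ and $w>0$ (see \cite{AC,JT}). The Parisi diffusion is defined by $dX_t=\gamma M\,dt+dW_t$ and $X_0=h$. Along it,
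\begin{equation}\label{eq:ito}
dM=w\,dW,\qquad dw=-\gamma w^2\,dt+w'\,dW.
\end{equation}

We use the following four known results.
\begin{itemize}
\item[(A)] If $t/L$ is in the support of $\zeta$, then $L\,\E M(t,X_t)^2=t$ and $L\,\E w(t,X_t)^2\le1$ \cite{JT}.
\item[(B)] For $\beta,h>0$ the support of $\zeta$ is an interval $[q_-,q_+]$, possibly a single point \cite[Theorem 1.1]{L3}.
\item[(C)] Let $0<T\le L$, let $J$ be continuous on $[-1,1]$, and put $f(x)=\max_{|m|\le1}(xm+J(m))$. Let $\Phi^f$ solve the equation in \eqref{eq:pde} on $[0,T]$ with $\Phi^f(T,\cdot)=f$. By \cite[Theorem 5]{CP}, the limit
\[
\mathcal G(T,J)=\lim_{\varepsilon\downarrow0}\lim_{N\to\infty}\frac1N\,\E\sup_{|q(m)-T/L|<\varepsilon}\Bigl(\beta H_N(m)+\sum_i\bigl(hm_i+J(m_i)\bigr)\Bigr)
\]
is at most $\Phi^f(0,h)-\frac1{2L}\int_0^Tt\gamma\,dt$.
\item[(D)] $\mathcal G(Lq_+,S)+\frac L4(1-q_+)^2=F$ \cite[Theorem 1]{CP}.
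\end{itemize}

Write $t_\pm=Lq_\pm$. By (A) we have $0<t_-\le t_+<L$. For $t\ge t_+$ we have $\Phi(t,x)=\log2\cosh x+(L-t)/2$.

Let $\rho(t,\cdot)$ be $L$ times the density of $|X_t|$. Its even extension solves $\partial_t\rho=\frac12\rho''-\gamma(M\rho)'$. Integrals with no indicated variable are over $x\in[0,\infty)$. For $t\le t_-$ there is no drift, so, with $\varphi_t$ the $N(0,t)$ density,
\begin{equation}\label{eq:gauss}
\rho=L\bigl(\varphi_t(x-h)+\varphi_t(x+h)\bigr),\qquad
\frac{\rho'}\rho=\frac{h\tanh(hx/t)-x}t,\qquad\rho'\le0.242\,\frac Lt
\end{equation}
for $x\ge0$. In particular $\rho'\le0$ if $h^2\le t$.

By (B), the identity in (A) holds on all of $[t_-,t_+]$. Differentiating it twice with \eqref{eq:ito} gives
\begin{equation}\label{eq:marginal}
\int\rho U=L-t,\qquad\int\rho w^2=1,\qquad\int\rho w'^2=2\gamma\int\rho w^3\qquad\text{for }t_-\le t<t_+.
\end{equation}
The last identity holds at first for almost every $t$, and then for all $t$ by right continuity. It shows that $\gamma$ is continuous on $[t_-,t_+)$. From \eqref{eq:ito} we also get
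\begin{equation}\label{eq:A}
A(t):=\int_t^L\gamma(s)\,ds=\int\rho w\qquad\text{for }0<t\le t_+.
\end{equation}

We will use (C) in the following form. For $\kappa=0$, the expression $\kappa^{-1}\log\E e^{\kappa Z}$ means $\E Z$.

\begin{lem}\label{lem:guerra}
In the setting of {\rm(C)}, if $\kappa\ge\sup_{t<T}\gamma(t)$, then
\[
\mathcal G(T,J)\le F+\frac1\kappa\log\E e^{\kappa(f(X_T)-\Phi(T,X_T))}+\frac1{2L}\int_T^Lt\gamma\,dt.
\]
\end{lem}

\begin{proof}
The bounded function $\Delta=\Phi^f-\Phi$ satisfies $\partial_t\Delta+\frac12\Delta''+\gamma M\Delta'+\frac\gamma2\Delta'^2=0$. Hence $e^{\kappa\Delta(t,X_t)}$ is a submartingale if $\kappa>0$, and $\Delta(t,X_t)$ is a martingale if $\kappa=0$. This bounds $\Delta(0,h)$.
\end{proof}

Finally, for $\delta\in(0,1)$ let $m^\delta$ have the same signs as $m$, with zeros counted as positive, and
\begin{equation}\label{eq:shrink}
1-(m_i^\delta)^2=(1-\delta)(1-m_i^2).
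\end{equation}
Then $|m_i^\delta-m_i|\le\sqrt\delta$. The matrix $(g_{ij})$ has norm $O(\sqrt N)$ with probability tending to one. On this event, passing from $m$ to $m^\delta$ changes $H_{TAP}/N$ by an amount that tends to zero with $\delta$, uniformly in $m$ and $N$.

\section{Lower bound}\label{sec:lower}

\begin{prop}\label{prop:lower}
We have $N^{-1}\max_{\cP_N}H_{TAP}\ge F-o(1)$ in probability.
\end{prop}

\begin{proof}
Apply Lemma \ref{lem:guerra} with $T=t_+$, $\kappa=1$ and $J_\eta(m)=S(m)+\eta(1-m^2)^2$. As $\eta\downarrow0$, the quotient $(f(x)-\log2\cosh x)/\eta$ stays in $[0,1]$ and converges to $\sech^4x=w(t_+,x)^2$. By (A),
\[
\mathcal G(t_+,J_\eta)+\frac L4(1-q_+)^2\le F+\frac\eta L+o(\eta).
\]
Compare this with (D). Given $\delta>0$, take $\eta$ and then $\varepsilon$ small. With probability tending to one, a maximizer $m$ of $H_{TAP}$ over $|q(m)-q_+|\le\varepsilon$ then satisfies
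\[
H_{TAP}(m)\ge N(F-\delta)\qquad\text{and}\qquad\frac LN\sum_i(1-m_i^2)^2\le1+\delta.
\]
The point $m^\delta$ satisfies \eqref{eq:plefka} strictly. Let $\delta\downarrow0$.
\end{proof}

\section{Upper bound}\label{sec:upper}

\begin{prop}\label{prop:upper}
We have $N^{-1}\max_{\cP_N}H_{TAP}\le F+o(1)$ in probability.
\end{prop}

The first two subsections concern only the Parisi solution. The multipliers enter in the third.

\subsection{The shape of the Parisi solution}\label{sec:shape}

\begin{lem}\label{lem:shape}
For $t\le t_+$ and $x\ge0$ the following hold.
\begin{itemize}
\item[(i)] $\gamma\le r\le1$.
\item[(ii)] $r$ is nondecreasing in $x$, and $rU^{1/4}$ is nonincreasing in $x$.
\item[(iii)] $r_0$ is nondecreasing in $t$, and $r_0^{-2}\le1+2(L-t)$.
\end{itemize}
\end{lem}

\begin{proof}
By \eqref{eq:ito},
\begin{equation}\label{eq:wM}
w(t,x)+\gamma(t)M(t,x)^2=1-\int_{(t,L]}\E\bigl[M(s,X_s)^2\mid X_t=x\bigr]\,d\gamma(s).
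\end{equation}
The conditional expectation lies between $M(t,x)^2$ and $1$. This gives (i).

For (ii), let $\theta\in\{1,\frac34\}$ and $v=\log w-\theta\log U$. A computation from \eqref{eq:pde} gives
\[
-\partial_tv=\tfrac12v''+\bigl(\gamma M-2\theta Mr+\tfrac12v'\bigr)v'+\mathcal N(v,U),
\]
where
\[
\mathcal N(v,U)=\begin{cases}Ue^v(\gamma-e^v),&\theta=1,\\
\gamma e^vU^{3/4}-\frac38e^{2v}\bigl(U^{-1/2}+U^{1/2}\bigr),&\theta=\frac34.\end{cases}
\]
After differentiation in $x$, this becomes a linear backward parabolic equation for $v'$ on the half-line, with $v'(t,0)=0$ and source term $U'\,\partial_U\mathcal N$. The solution and the coefficients are bounded. Indeed, the Feynman-Kac formula with terminal value $w(t_+,\cdot)=\sech^2$ shows that $w$ and $U$ are comparable to $e^{-2|x|}$, and, inductively, that all derivatives of $w$ are $O(e^{-2|x|})$.

For $\theta=1$ the source is nonnegative by (i), and $v'(t_+,\cdot)=0$. For $\theta=\frac34$ the source is nonpositive, and $v'(t_+,\cdot)\le0$. The maximum principle gives (ii).

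Finally, $\partial_tr_0=-\frac12w''(t,0)-\gamma r_0^2$. The right side of \eqref{eq:wM} is nonincreasing in $|x|$, by monotone coupling of $|X|$. Hence $\partial_tr_0\ge0$. Since $w\ge r_0U$ with equality at $0$, we have $w''(t,0)\ge-2r_0^3$, and so $\partial_tr_0\le r_0^3$. As $r_0(t_+)=1$, this gives (iii).
\end{proof}

\subsection{Growth of the density}

We first control the effect of the field at the left end of the support.

\begin{lem}\label{lem:start}
If $t_-<t_+$, then at $t=t_-$ we have $\rho'\le\frac12r_0M\rho$ and $\rho'\le1$ on $[0,\infty)$.
\end{lem}

\begin{proof}
Let $\tau=r_0^2t_-$ and $a=h/(r_0t_-)$, so that $Y=r_0X_{t_-}$ has law $N(a\tau,\tau)$. By \eqref{eq:marginal}, $\E M^2=t_-\E w^2$. Lemma \ref{lem:shape} gives $M\ge\tanh(r_0x)$ and $w\le r_0U^{3/4}$ for $x\ge0$. Therefore
\begin{equation}\label{eq:start}
1\le\E\bigl[\sech^2Y+\tau\sech^3Y\bigr].
\end{equation}
The right side is decreasing in $a\ge0$.

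When $a=1$, the quantity $\E\sech^2Y$ is the minimal mean square error for estimating a uniform sign $\sigma$ from $\tau\sigma+\sqrt\tau Z$, with $Z$ standard Gaussian. The best linear estimator bounds it by $1/(1+\tau)$, so \eqref{eq:start} fails. Hence $a<1$.

Next let $\tau\ge2$ and $a=\frac12+\frac1\tau$. The symmetrized density of $Y$ is at most $(2\pi\tau)^{-1/2}e^{-a^2\tau/2}\cosh y$. The right side of \eqref{eq:start} is then at most
\[
\frac{2\tau+\pi}{\sqrt{2\pi\tau}}\,e^{-\frac12-\frac\tau8-\frac1{2\tau}}\le\frac{4+\pi/\sqrt2}{e\sqrt{2\pi}}<1.
\]
Here we used $\sqrt\tau e^{-\tau/8}\le2e^{-1/2}$ and $\frac\tau8+\frac1{2\tau}\ge\frac12$. Thus $a\le\min\{1,\frac12+\frac1\tau\}$ for every $\tau$. With $y=r_0x$, formula \eqref{eq:gauss} gives
\[
\rho'/\rho=r_0\bigl(a\tanh(ay)-y/\tau\bigr)\le\tfrac12r_0\tanh y\le\tfrac12r_0M.
\]

If $h^2\le t_-$, then $\rho'\le0$. Otherwise $a^2\tau>1$, so $\tau>1$ and
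\[
t_-/L\ge\E\tanh^2Y\ge\E\tanh^2Z\ge\E\frac{Z^2}{1+Z^2}\ge\frac14.
\]
In this case \eqref{eq:gauss} gives $\rho'\le1$.
\end{proof}

For $t_-\le t<t_+$ put $\bar\gamma(t)=\max\{\gamma(t),\frac12r_0(t_-)\}$. This function is continuous and nondecreasing, and $\bar\gamma\le r_0$ by Lemma \ref{lem:shape}.

\begin{lem}\label{lem:density}
For $t_-\le t<t_+$ and $x\ge0$,
\[
-\frac xt\,\rho\le\rho'\le\bar\gamma M\rho\qquad\text{and}\qquad n(t,x):=\int_0^xM\rho'\,dy\le x.
\]
\end{lem}

\begin{proof}
All three bounds hold at $t_-$, by \eqref{eq:gauss} and Lemma \ref{lem:start}. Write $\mathcal Lp=\partial_tp-\frac12p''+\gamma(Mp)'$. Then
\[
\mathcal L\rho'=-\gamma(w\rho)',\qquad\mathcal L(M\rho)=-(w\rho)',\qquad\mathcal L(x\rho)=-\rho'+\gamma M\rho.
\]
For $\xi=t\rho'+x\rho$ this gives
\[
\mathcal L\xi+\gamma w\xi=\gamma\rho\,(M+xw-tw')\ge0.
\]
For $\eta=\rho'-\bar\gamma M\rho$ it gives, in the sense of measures in time,
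\[
\mathcal L\eta-(\bar\gamma-\gamma)w\eta=(\bar\gamma-\gamma)(w'+\bar\gamma Mw)\rho-M\rho\,\partial_t\bar\gamma\le0.
\]
Both signs follow from $w'\le-\frac32rMw$, which is part of Lemma \ref{lem:shape}(ii). The functions $\xi$ and $\eta$ vanish at $x=0$ and at infinity, so the maximum principle gives $\xi\ge0\ge\eta$.

Differentiating $n=M\rho-\int_0^xw\rho\,dy$ in time yields
\[
\partial_tn=\frac12n''-\Bigl(\gamma M+\frac wM\Bigr)n'+\gamma\Bigl(\int_0^x\rho w^2\,dy-Mw\rho\Bigr).
\]
The last term is at most $\gamma$ by \eqref{eq:marginal}. Lemma \ref{lem:shape}(i) gives $\gamma M+w/M\ge\gamma/M\ge\gamma$. Hence $\partial_tn\le0$ at any interior spatial maximum of $n-x$. Since $n$ is bounded and $n(t,0)=0$, the bound $n\le x$ is preserved.
\end{proof}

The upper bound on $\rho'$ in turn limits the size of $\gamma$.

\begin{lem}\label{lem:gamma}
For $t_-\le t<t_+$ we have
\[
\bar\gamma(t)\le\kappa(t):=\min\Bigl\{\frac{10}{17},\ \frac{0.783}{\sqrt{L-t}}\Bigr\}\qquad\text{and}\qquad\gamma(t)A(t)\le1.041.
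\]
Whether or not $t_-<t_+$, we have $L-t_+\le2$, and for all $T\le t_+$,
\begin{equation}\label{eq:cube}
\frac12\int_T^L(L-t)\gamma(t)\,dt\ge0.08\,A(T)^3.
\end{equation}
\end{lem}

\begin{proof}
Fix $t\in[t_-,t_+)$ and use $m=M(t,x)\in[0,1)$ as the variable, so that $dm=w\,dx$. Let $\bar r$ be the mean of $r$ under the weight $\rho U\,dm$. By \eqref{eq:marginal} and \eqref{eq:A},
\[
\bar r\int\rho U\,dm=1,\qquad A=\int\rho\,dm,\qquad L-t=\int\frac\rho r\,dm.
\]

We claim that $\bar\gamma\le\frac{10}{17}\bar r$. If $\bar\gamma>\gamma$, then $\bar\gamma\le r_0/2\le\bar r/2$, so we may assume $\bar\gamma=\gamma$. Put $z=-\frac12\partial_mw$. The last identity in \eqref{eq:marginal} reads
\[
\gamma\int\rho w^2\,dm=2\int\rho wz^2\,dm.
\]
Lemma \ref{lem:shape}(ii) says that $\frac34rm\le z\le rm$, and so $z^2\le\frac74zrm-\frac34r^2m^2$. Integration by parts and Lemma \ref{lem:density} give
\[
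\int\rho wzrm\,dm=\frac16\int w^3\,\partial_m\Bigl(\frac{\rho m}U\Bigr)dm\le\frac16\int\rho r^2U\bigl(r(1+m^2)+\gamma m^2\bigr)dm.
\]
Together these yield
\begin{equation}\label{eq:seven}
\gamma\int\rho r^2U(12-19m^2)\,dm\le\int\rho r^3U(7-11m^2)\,dm.
\end{equation}

Let $r_*$ be the value of $r$ at $m^2=\frac7{11}$, and let $\phi=r^2(7-11m^2)$. The right side of \eqref{eq:seven} is at most $\min\{r_*,\bar r\}\int\rho U\phi\,dm$. If $r_*\le\bar r$, this follows from $(r-r_*)\phi\le0$. If $\bar r<r_*$, pick $m_c$ with $r(m_c)=\bar r$. By Lemma \ref{lem:shape}(ii), $\phi$ decreases as long as it is positive. Hence $(r-\bar r)(\phi-\phi(m_c))\le0$, and we integrate this against $\rho U\,dm$.

Lemma \ref{lem:density} shows that $\rho U^{a/2}$ is nonincreasing, where $a=\bar\gamma/r_0\le1$. The function $r^2U^{1/2}$ is also nonincreasing, and therefore so is $\rho r^2U$. The mean $s$ of $m^2$ under this weight is thus at most $\frac13$, and $\frac{7-11s}{12-19s}\le\frac{10}{17}$. This proves the claim.

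The monotonicity of $\rho U^{a/2}$ also gives
\[
\bar rA=\frac{\int\rho\,dm}{\int\rho U\,dm}\le\frac{\int_0^1U^{-a/2}\,dm}{\int_0^1U^{1-a/2}\,dm}=\frac{3-a}{2-a}\le2.
\]
From $r\le r_0U^{-1/4}$ and Jensen's inequality we get $\bar r\le r_0(\bar rA)^{1/4}$. Hence $a\le\frac{10}{17}2^{1/4}<0.7$, which improves the last bound to $\bar rA\le\frac{23}{13}$. Since $r$ and $1/w$ are both nondecreasing,
\[
A-\bar r(L-t)=\int\rho U\,\frac{r-\bar r}w\,dm\ge0.
\]
We conclude that $\bar\gamma\le\frac{10}{17}$, that $\bar\gamma A\le\frac{230}{221}$, and that $\bar\gamma^2(L-t)\le\frac{100}{289}\cdot\frac{23}{13}<0.783^2$. Letting $t\uparrow t_+$, where $r=1$, gives $L-t_+\le\frac{23}{13}$.

Now suppose that $t_-=t_+$ and $D:=L-t_+\ge2$. By (A) and the Cauchy-Schwarz inequality, $L\ge D^2$. So $t_+\ge L/2$, and $\rho'\le0.484$ by \eqref{eq:gauss}. At time $t_+$ we have $M=\tanh$, and hence
\[
2D-3\le\int\rho U(2-3U)=\int\rho'MU\le0.242.
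\]
This is a contradiction, so $L-t_+\le2$ in all cases.

It follows that $A(t)^2\le2.082(L-t)$ for all $t$. Integrating this against $\gamma\,dt=-dA$ gives \eqref{eq:cube}.
\end{proof}

Lemma \ref{lem:gamma} contains Proposition \ref{prop:parisi}.

\subsection{Lagrange multipliers}\label{sec:mult}

For $\lambda,\nu\ge0$ define
\begin{equation}\label{eq:f}
f(x)=f_{\lambda,\nu}(x)=\max_{|m|\le1}\Bigl(xm+S(m)+\frac\lambda2(1-m^2)-\frac\nu4(1-m^2)^2\Bigr).
\end{equation}
Let $T_0=\max\{0,L-\sqrt L\}$. For $T_0<T\le L$ write $D=L-T$, so that $D^2<L$, and put
\[
\cE_\kappa(T,\lambda,\nu)=\frac L\kappa\log\E e^{\kappa(f(X_T)-\Phi(T,X_T))}+\frac12\int_T^Lt\gamma\,dt+\frac{D^2}4-\frac{\lambda D}2+\frac\nu4.
\]
If $m\in\cP_N$ and $q(m)=T/L$, then
\[
\frac1N\sum_i\Bigl(\frac\lambda2(1-m_i^2)-\frac\nu4(1-m_i^2)^2\Bigr)\ge\frac{\lambda D}{2L}-\frac\nu{4L}.
\]
For $\kappa\ge\sup_{t<T}\gamma(t)$, Lemma \ref{lem:guerra} therefore gives
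\begin{equation}\label{eq:dual}
\lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}\frac1N\,\E\sup_{m\in\cP_N,\ |q(m)-T/L|<\varepsilon}H_{TAP}(m)\le F+\frac1L\,\cE_\kappa(T,\lambda,\nu).
\end{equation}

A direct computation shows that $\cE_\kappa(T,0,0)=0$ for $T\ge t_+$. For smaller $T$ we distinguish two ranges, always with $T>T_0$.
\begin{itemize}
\item The \emph{marginal range} is $t_-\le T\le t_+$, and is present only if $t_-<t_+$. Here we take $\kappa=\kappa(T)$ from Lemma \ref{lem:gamma}.
\item The \emph{Gaussian range} is $T\le t_-$. Here we take $\kappa=0$.
\end{itemize}

\begin{lem}\label{lem:far}
Suppose that $D\ge12$ in the marginal range, or that $D\ge20$ in the Gaussian range. Then $\cE_\kappa(T,\,1.3D-2.25,\,0.75D^2)<0$.
\end{lem}

\begin{proof}
All functions are evaluated at time $T$. For $x\ge0$ let $G(x)=f(x)-x\ge0$ and $\Psi(x)=\int_x^\infty(1-M)\,dy$. Then $\Phi=x+\Psi+A/2$. We use $\log y\le y-1$, together with $e^{p-p'}-1\le(e^p-1)-(1-e^{-p'})$ for $p,p'\ge0$. With \eqref{eq:cube} this gives
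\begin{equation}\label{eq:far1}
\cE_\kappa\le\int\rho\,\frac{e^{\kappa G}-1}\kappa-\int\rho\,\frac{1-e^{-\kappa\Psi}}\kappa-0.08A^3-0.2125D^2+1.125D.
\end{equation}

\emph{The function $G$.} Let $a=1.3D$ and $y=2.25+(x-a)_+$. Since $1-m\ge(1-m^2)/2$,
\[
G(x)\le\frac{(a-x)_+^2}{4\nu}+\max_m\Bigl(S(m)-\frac y2(1-m^2)\Bigr).
\]
The maximum is attained at the positive solution of $m=\tanh(ym)$, and it equals $\log(1+e^{-2ym})-\frac y2(1-m)^2$. The product $ym$ has derivative at least $1$ in $y$, and it exceeds $2.194$ at $y=2.25$. Hence
\[
G(x)\le\bar G(x):=\frac{(a-x)_+^2}{3D^2}+\frac{e^{-2(x-a)_+}}{80}\le0.576.
\]
As $\kappa\le0.227$, we get $(e^{\kappa G}-1)/\kappa\le1.07\,\bar G$. For $D\ge12$, integration gives
\begin{equation}\label{eq:far2}
1.07\int\bar G\le0.28D,\qquad1.07\int x\bar G\le0.0962D^2+0.009D.
\end{equation}

\emph{The density.} In both ranges $\rho'\ge-x\rho/T$ and $n\le x$. In the Gaussian range this follows from \eqref{eq:gauss}, because $T\ge D(D-1)$. The first bound gives $\rho(y)\ge\rho(x)(1-\frac{y^2-x^2}{2T})$ for $y\ge x$. Hence
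\[
A+x\ge A+n(x)=M\rho+\int_x^\infty\rho w\,dy\ge\rho(x)\Bigl(1-\frac1T\int_x^\infty y(1-M)\,dy\Bigr).
\]
Since $w\ge r_0(1-M)$, we have $\Psi\le(1-M)/r_0$, and the last integral is at most $(x+1/r_0)\Psi$. By Lemma \ref{lem:shape}(iii),
\[
1.07\,\bar G(x)\,(x+1/r_0)\le0.391D\le0.036\,T.
\]
It follows that
\begin{equation}\label{eq:far3}
1.07\int\rho\bar G\le1.07\int(A+x)\bar G+0.036\int\rho\Psi.
\end{equation}

\emph{The function $\Psi$.} Since $w/U^{3/4}$ is nonincreasing,
\[
\Psi\ge\frac{U^{3/4}}w\int_M^1\frac{1-m}{(1-m^2)^{3/4}}\,dm\ge\frac{U^2}{5w}.
\]
We have $\kappa/r_0\le1.14$, so $p\mapsto(1-e^{-\kappa p})/\kappa-0.036p$ is increasing on $[0,1/r_0]$. It is at least $0.85p$ for $p\le1/(5r_0)$. The terms containing $\Psi$ in \eqref{eq:far1} and \eqref{eq:far3} therefore sum to at most $-0.17\int\rho U^2/w$. Altogether,
\[
\cE_\kappa\le-0.116D^2+1.134D+0.28DA-0.08A^3-0.17\int\frac{\rho U^2}w.
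\]

Write $A=s\sqrt D$. In the marginal range, the last integral is at least $D^2/A$, by \eqref{eq:marginal} and the Cauchy-Schwarz inequality. Since $0.28s-0.08s^3-0.17/s<0.06$ for all $s>0$,
\[
\cE_\kappa/D^2\le-0.116+1.134/D+0.06/\sqrt D<0\qquad\text{for }D\ge12.
\]
In the Gaussian range we drop the integral and use $0.28s-0.08s^3<0.21$. The resulting bound is negative for $D\ge20$.
\end{proof}

\subsection{Proof of the upper bound}

For $x>0$ let $m(x)=f'(x)$ be the maximizer in \eqref{eq:f}, and let $u(x)=1-m(x)^2$. The function $f$ may have a corner at the origin. We write $m_0=m(0+)$, and we let the measure $dm$ on $[0,\infty)$ include an atom of mass $m_0$ at $0$. The remaining values of $D$ are handled by the following inequality, which is proved in Section \ref{sec:ineq}.

\begin{prop}\label{prop:key}
Let $\lambda,\nu\ge0$, and let $p$ be a positive, bounded $C^1$ function on $[0,\infty)$ with bounded derivative. Suppose that $\int pu^2\le1$, with equality if $\nu>0$. Put $d=\int pu$, and assume one of the following.
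\begin{itemize}
\item[(a)] $p'\le\kappa mp$ for some $\kappa\in[0,\frac{10}{17}]$. If $\lambda>0$, then also $d\le12$ and $\kappa\le0.783/\sqrt d$.
\item[(b)] $p(x)=L(\varphi_T(x-h)+\varphi_T(x+h))$ with $T\ge L-d$. If $\lambda>0$, then also $d\le20$.
\end{itemize}
Then $d\le\lambda+\int p\,dm$.
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
In each of the two ranges let $V(T)=\inf_{\lambda,\nu\ge0}\cE_\kappa(T,\lambda,\nu)$. Choose $\bar u$ with $D/L<\bar u<\min\{1,L^{-1/2}\}$. Jensen's inequality and the bound $f\ge\lambda\bar u/2-\nu\bar u^2/4$ give $\cE_\kappa\ge c(\lambda+\nu)-C$ with $c>0$, locally uniformly in $T$. So the infimum is attained, and $V$ is continuous in each range.

Fix $T$ and a minimizer $(\lambda,\nu)$. Let $p$ be the multiple of $\rho\,e^{\kappa(f-\Phi)}$ with total mass $L$, and let $d=\int pu$. Then
\[
\partial_\lambda\cE_\kappa=\tfrac12(d-D),\qquad\partial_\nu\cE_\kappa=\tfrac14\Bigl(1-\int pu^2\Bigr).
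\]
Hence $d\ge D$, with equality if $\lambda>0$, and $\int pu^2\le1$, with equality if $\nu>0$. In the marginal range, Lemmas \ref{lem:density} and \ref{lem:gamma} give $p'\le\kappa mp$. Proposition \ref{prop:key} thus applies whenever Lemma \ref{lem:far} does not.

Suppose that $T$ is not the left endpoint of its range. Keep $\lambda,\nu,\kappa$ fixed and take the left derivative in $T$, using the equations for $\rho$ and $\Phi$. With $\gamma=\gamma(T-)\le\kappa\le1$, we find
\begin{align*}
2\,\partial_T\cE_\kappa&=\int p\,dm+\gamma\int pm^2+(\kappa-\gamma)\int p(m-M)^2-\gamma T-D+\lambda\\
&\ge\int p\,dm+\lambda-D-\gamma(d-D)\ \ge\ \int p\,dm+\lambda-d.
\end{align*}
This is nonnegative when Proposition \ref{prop:key} applies. Also, $\cE_\kappa$ is nondecreasing in $\kappa$, and $\kappa(T)$ is nondecreasing in $T$. Hence $V(T-\delta)\le V(T)+o(\delta)$ as $\delta\downarrow0$. The continuous function $V$ is therefore nondecreasing on the part $D\le12$ of the marginal range, and on the part $D\le20$ of the Gaussian range.

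Since $V(t_+)\le0$, this and Lemma \ref{lem:far} give $V\le0$ on the marginal range. Lowering $\kappa$ to $0$ at $t_-$ does not increase $V$, so the same reasoning gives $V\le0$ on the Gaussian range. The left side of \eqref{eq:dual} is thus at most $F$ for every $T\in(T_0,L]$.

Every $m\in\cP_N$ has $Lq(m)\ge T_0$, by the Cauchy-Schwarz inequality. The point $m^\delta$ from \eqref{eq:shrink} is again in $\cP_N$, and $Lq(m^\delta)$ lies in a compact subset of $(T_0,L]$ that does not depend on $m$ or $N$. Cover this set by finitely many small intervals, apply \eqref{eq:dual} and concentration on each, and let $\delta\downarrow0$.
\end{proof}

Theorem \ref{thm:main} follows from Propositions \ref{prop:lower} and \ref{prop:upper} and the Parisi formula.

\section{Proof of the one-dimensional inequality}\label{sec:ineq}

In this section we prove Proposition \ref{prop:key}.

\subsection{Preliminary reductions}

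For $u=1-m^2$ put $\alpha(u)=\artanh(m)/m$, with $\alpha(1)=1$. The function $\alpha$ is decreasing, $\sqrt u\,\alpha(u)$ is increasing, and $1+\frac{m^2}3\le\alpha\le1+\frac{m^2}{3u}$. The maximizer in \eqref{eq:f} solves
\begin{equation}\label{eq:x}
x=m\bigl(\lambda+\alpha(u)-\nu u\bigr).
\end{equation}
Let $u_0=1-m_0^2$. Then $\nu u\le\lambda+\alpha(u)$ for $u\le u_0$. If $\nu\le1+\lambda$, then $u_0=1$, and otherwise $\nu u_0=\lambda+\alpha(u_0)$. For $x>0$,
\[
u\,dx=Y\,dm,\qquad\text{where }Y=1+u\ell>0\text{ and }\ell=\lambda+\nu(2-3u).
\]

If $\nu=0$, then $u\,dx-dm\le\lambda u^2\,dx$, and the proposition follows. From now on $\nu>0$, so $\int pu^2=1$. We suppose for a contradiction that
\begin{equation}\label{eq:bad}
\int p\,dm<d-\lambda.
\end{equation}
Put $k=2-3\int pu^3$. The Cauchy-Schwarz inequality gives $k\le2-3/d$ and
\[
\int p\,dm\ge\frac{d^2}{\int puY}=\frac{d^2}{d+\lambda+\nu k}.
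\]
With \eqref{eq:bad} this yields $\lambda^2<\nu k(d-\lambda)$, and in particular $k>0$. Since also $1=\int pu^2\le u_0d$, we have
\begin{equation}\label{eq:conseq}
d>\tfrac32,\qquad\int pu^2m^2>\tfrac13,\qquad u_0\ge1/d.
\end{equation}
If $d\le2$, then $k\le\frac12$ and $\nu\le2(\lambda+\alpha(\frac12))$, so $\lambda^2<(\lambda+1.247)(2-\lambda)$. Thus
\begin{equation}\label{eq:d2}
d\le2\quad\Longrightarrow\quad\lambda<\tfrac43.
\end{equation}

Let $\mu(x)\le m(x)$ be the maximizer in \eqref{eq:f} for the multipliers $(\lambda,0)$. Integration by parts gives
\begin{equation}\label{eq:mu}
\int p\,dm=\int p\,d\mu-\int p'(m-\mu).
\end{equation}
If $\lambda=0$, then $d\mu=(1-\mu^2)\,dx$. In case (a) this gives $\int p\,dm-d\ge\int p(m-\mu)(m+\mu-\kappa m)\ge0$, contradicting \eqref{eq:bad}. So in case (a) we may assume that $\lambda>0$.

\subsection{Case (b)}

Let $\Lambda=\sup p'\ge0$. We claim that
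\begin{equation}\label{eq:Lambda}
\Lambda\le0.484,\qquad\text{and}\qquad d\Lambda\le0.242(d+2)\ \text{ if }d\ge2.
\end{equation}
The Cauchy-Schwarz inequality gives $L\ge d^2$, so $L/T\le d/(d-1)$. For $d\ge2$, the claim now follows from \eqref{eq:gauss}. For $d<2$ it remains to rule out that both $h^2>T$ and $T<L/2$.

In that situation $\frac94<L<4$ and $T\ge L-\sqrt L$. The maximum of $p$ is decreasing in $h$, and comparison with $h=\sqrt T$ gives $\sup p\le0.484L/\sqrt T\le1.37$. If $\nu\le1+\lambda$, then
\[
3\int u^2m^2=3\int_0^1um^2Y\,dm=\frac25+\frac{8\lambda}{35}.
\]
If $\nu\ge1+\lambda$, then $\int u^2$ is at most its value at $\nu=1+\lambda$, which is $\frac{38}{105}+\frac{8\lambda}{35}$. In either case \eqref{eq:conseq} and \eqref{eq:d2} force $\sup p\ge(\frac25+\frac{32}{105})^{-1}>1.41$. This proves \eqref{eq:Lambda}.

Let $\bar u=1-\mu^2$, $\eta_1=\int pu(1-u/\bar u)$ and $\Delta=\int(m-\mu)$. Since $\mu'=(1/\bar u+\lambda)^{-1}$, formula \eqref{eq:mu} and the Cauchy-Schwarz inequality give
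\begin{equation}\label{eq:gaussCS}
\int p\,dm\ge\frac{d^2}{d+\lambda-\eta_1}-\Lambda\Delta.
\end{equation}
Moreover $\Delta=f_{\lambda,0}(0)-f_{\lambda,\nu}(0)\le\min\{\nu/4,\Delta_0\}$, where $\Delta_0=\log2+\lambda/2$.

To bound $\eta_1$, note that by \eqref{eq:x},
\[
\nu m^2u=m\bigl(\artanh m-\artanh\mu+\lambda(m-\mu)\bigr)\le\log\frac{\bar u}u+\lambda(\bar u-u)\le\Bigl(\frac{\bar u}u-1\Bigr)(1+\lambda u).
\]
Let $s=\int pu^2m^2>\frac13$. The Cauchy-Schwarz inequality for the probability measure $pu^2\,dx$ yields
\[
\eta_1\ge\int\frac{pu^2\,\nu m^2}{1+\lambda u+\nu m^2u}\ge\frac{\nu s}{1+\lambda(1-s)+\nu/4}\ge\frac\nu{3+2\lambda+3\nu/4}\ge\eta:=\frac{4\Delta}{5.08+3.5\lambda}.
\]
Put $e_0=\Lambda\Delta$. Then \eqref{eq:gaussCS} contradicts \eqref{eq:bad} as soon as
\begin{equation}\label{eq:gaussgoal}
(\lambda-\eta)(\lambda-e_0)\ge d(e_0-\eta).
\end{equation}

If $e_0\le\eta$, then \eqref{eq:gaussgoal} holds because its left side is at least $-(\eta-e_0)^2/4$. By \eqref{eq:Lambda}, this covers all $\lambda\le0.9$.

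Now let $\lambda>0.9$ and $e_0>\eta$. Then $0.555\le4\Delta_0/(5.08+3.5\lambda)\le0.572$. The left side of \eqref{eq:gaussgoal} is at least $(\lambda-0.572)(0.758\lambda-0.336)$. By \eqref{eq:Lambda} and $d\le20$, the right side is at most
\[
d(\Lambda\Delta_0-0.555)\le\max\{0.484\lambda-0.439,\ 2.662\lambda-7.4\}.
\]
The difference between the quadratic and either linear function has negative discriminant. This proves \eqref{eq:gaussgoal} and completes case (b).

\subsection{Case (a) with \texorpdfstring{$\lambda\le4/3$}{small lambda}}

Let $\psi$ be an affine function that is nonnegative on $[0,u_0]$ and satisfies $m_0u_0^2\psi(u_0)\le m_0$. Multiply $p'\le\kappa mp$ by $mu^2\psi(u)$ and integrate by parts. This gives
\[
d-\lambda-\int p\,dm\le\int_{x>0}pu\,E\,dm,
\]
where
\[
E=\nu(2-3u)-\lambda u\ell+(5u-4)\psi-2m^2u\,\partial_u\psi+\kappa m^2\psi Y.
\]
It suffices to find $\psi$ with $E\le0$ on $[0,u_0]$. By \eqref{eq:conseq}, we have $\kappa\le\min\{0.589,\,0.783\sqrt{u_0}\}$.

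\medskip
\emph{Step 1: $\nu\le\lambda$.} Here $m_0=0$ and $\ell\ge0$. The choice $\psi=\nu$ gives
\[
E=-(2-\kappa)\nu m^2+u\ell(\kappa\nu m^2-\lambda)\le0.
\]

\medskip
\emph{Step 2: $\nu>\lambda$ and $u_0\ge\frac23$.} Let $\delta=\nu-\lambda$. Since $\alpha(\frac23)<1.1406$, we have $\delta\le\delta_1:=1.711+\lambda/2$. Take $\psi=\nu-\lambda\delta u$. Then
\[
E=m^2\bigl(uK-\psi\,(2-\kappa Y)\bigr),\qquad K=\lambda(2\delta-3\lambda).
\]

We first check that $\psi$ is admissible. If $\delta\le1$, then $m_0=0$ and $\psi(1)\ge\delta$. If $\delta>1$, write $\alpha=\alpha(u_0)$. Then $\delta u_0=\alpha+\lambda m_0^2$ and $\frac23m_0^2\le1-\alpha u_0\le m_0^2$. Hence
\begin{align*}
u_0\psi(u_0)&=\alpha+\lambda(1-\alpha u_0)-\lambda^2u_0m_0^2\ge1-\tfrac59m_0^2\ge0.81,\\
u_0^2\psi(u_0)&=1-(1-\alpha u_0)(1-\lambda u_0)-\lambda^2u_0^2m_0^2\le1.
\end{align*}

It remains to show that $(\psi/u)(2-\kappa Y)\ge K$. For $u\le\frac23$ we use the following bounds. Those on $Y$ hold for all $\delta\le\delta_1$, and those on $\psi/u$ are for $\delta=\delta_1$.
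\[
\begin{array}{c|c|c}
&Y\le&\psi/u\ge\\\hline
0<u\le0.6&1.571+0.864\lambda&2.85\\
0.6\le u\le2/3&1.206+0.78\lambda&2.39
\end{array}
\]
Once $Y$ and $\kappa$ are replaced by their upper bounds, the desired inequality is affine in $\delta$. It is obvious at $\delta=0$. At $\delta=\delta_1$, both rows reduce it to $3.06-1.451\lambda\ge3.422\lambda-2\lambda^2$, which holds for every $\lambda$.

For $\frac23\le u\le u_0$ we have $Y\le1+\frac23\lambda$, so $2-\kappa Y\ge0.887$. If $\delta\le1$, then $\psi/u\ge\delta$ and $K\le\delta^2/3$. If $\delta>1$, then $\psi/u\ge0.81/u_0^2$ and
\[
K=\frac{\lambda\bigl(2\alpha-(5u_0-2)\lambda\bigr)}{u_0}\le\frac{\alpha^2}{u_0(5u_0-2)}\le\frac{0.651}{u_0^2}.
\]
In both cases $E\le0$.

\medskip
\emph{Step 3: $u_0<\frac23$.} Take $\psi=u_0^{-2}$. As $E$ increases with $\kappa$, we may set $\kappa=\min\{0.589,0.783\sqrt{u_0}\}$. Put $a=\lambda+\alpha(u_0)=\nu u_0$, $v=u/u_0$ and $y=\kappa m^2-\lambda u_0^2$. Then
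\[
u_0^2E=(2-3u)\bigl[a(u_0+vy)-\tfrac53\bigr]+\bigl[\kappa m^2+\lambda uy-\tfrac23\bigr].
\]
We have $\lambda uy\le\kappa^2u/(4u_0^2)\le0.154v$. Checking $v=0$ and $v=1$ shows that the second bracket is at most $-0.077$. It is thus enough to prove that $a(u_0+vy)\le1.705$.

If $u_0\le0.2$, the left side is at most $(\frac43+\alpha(u_0))(u_0+\kappa)\le1.63$. If $\lambda u_0^2\ge\kappa$, it is at most $au_0\le1.65$. In the remaining case, maximizing over $v$ gives
\[
vy\le\frac{(\kappa-\lambda u_0^2)^2}{4\kappa u_0}\le\frac{\kappa-\lambda u_0^2}{4u_0}.
\]
The resulting bound on $a(u_0+vy)$ increases with $\lambda\in[0,\frac43]$, so
\[
a(u_0+vy)\le\frac14\Bigl(\frac43+\alpha(u_0)\Bigr)\Bigl(\frac\kappa{u_0}+\frac{8u_0}3\Bigr).
\]
On the intervals $[0.2,0.4]$, $[0.4,0.56]$ and $[0.56,\frac23]$, we have respectively $\alpha\le1.615$, $1.332$ and $1.205$. The last factor is respectively at most $2.305$, $2.540$ and $2.662$. Each of the three products is below $1.70$.

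\subsection{Case (a) with \texorpdfstring{$\lambda>4/3$}{large lambda}}

By \eqref{eq:d2}, we have $2<d\le12$. Choose an interval $[d_-,d_+]$ containing $d$ from the table at the end of this subsection. We may increase $\kappa$ to $0.783/\sqrt{d_-}$, and we put $\epsilon=\kappa/2<0.28$. Noting that $\lambda<d_+$ by \eqref{eq:bad}, define
\[
b_+=\max\{\tfrac43,\tfrac12d_+\},\qquad b=\min\{\lambda,b_+\},\qquad\theta=\frac{d_+-b}{d_+-\lambda}\ge1.
\]
Since $(d-b)/\theta\ge d-\lambda$, we obtain a contradiction to \eqref{eq:bad} by proving
\begin{equation}\label{eq:largegoal}
\int p(u-bu^2)\le\theta\int p\,dm.
\end{equation}

\emph{Removing $p$.} Let $u_1=\min\{u_0,1/b\}\ge1/d_+$ and $m_1=\sqrt{1-u_1}$. For $u\le1/b$ we have $1+\lambda u\le\theta(1+bu)$, as one checks at the two endpoints. Hence $(u-bu^2)\,dx-\theta\,dm\le Q\,dm$, where
\[
Q=\begin{cases}-\theta,&0\le m\le m_1,\\ \nu u(2-3u)(1-bu)-\theta b^2u^2,&m_1<m<1.\end{cases}
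\]
Here the values $m\le m_0$ correspond to the atom at $x=0$.

Let $\bar f=f-f(0)\ge0$. The function $Q$ changes sign once, from negative to positive, and $pe^{-\kappa\bar f}$ is nonincreasing. It is therefore enough to show that $\int e^{\kappa\bar f}Q\,dm\le0$. Since $2-3u\le2m^3$, this follows from
\begin{equation}\label{eq:J}
\mathcal J:=\int_0^{u_1}e^{\kappa\bar f}\,\nu u(1-u)(1-bu)\,du\le\theta\,\mathcal C,\qquad\mathcal C:=m_1+\frac{16}9\int_{m_1}^1(1-m^2)^2\,dm.
\end{equation}

\emph{Removing $\nu$.} Put $v=u/u_1$, $j=bu_1\le1$ and $a=\lambda+\alpha(u_1)$, and let
\[
g=\kappa\bigl(\tfrac12\lambda u_1+(1-\tfrac34u_1)a\bigr),\qquad\tau=\kappa\bigl(\tfrac12\lambda u_1+(1-\tfrac34u_1)\nu u_1\bigr).
\]
Then $\nu u_1/a\le\tau/g\le1$, and either $\tau=g$ or $j=1$. With $\alpha_+=\alpha(1/d_+)$,
\[
g\le g_+(\lambda):=\kappa\Bigl(\bigl(1-\tfrac1{4d_+}\bigr)\lambda+\bigl(1-\tfrac3{4d_+}\bigr)\alpha_+\Bigr)\le3.3
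\]
for each interval in the table.

At $u=u_1$ we have $\bar f\le m_1x=(1-u_1)(a-\nu u_1)$. Integrating $d\bar f=-\frac Y{2u}\,du$ from there gives $e^{\kappa\bar f}\le v^{-\epsilon}e^{g-\tau v}$. Hence
\begin{equation}\label{eq:J2}
\mathcal J\le\frac ab\cdot\frac\tau g\cdot j\int_0^1v^{1-\epsilon}(1-u_1v)(1-jv)\,e^{g-\tau v}\,dv.
\end{equation}
The constants below are evaluated using
\[
I_i(g,\epsilon)=\int_0^1v^{i-\epsilon}e^{g(1-v)}\,dv=\sum_{n\ge0}\frac{g^n}{(i+1-\epsilon)(i+2-\epsilon)\cdots(i+1+n-\epsilon)}.
\]
We bound \eqref{eq:J2} in three steps.

First, the mean of $v$ under the weight $v^{1-\epsilon}(1-jv)e^{-\tau v}$ is decreasing in each of $\epsilon$, $j$ and $\tau$. At $(\epsilon,j,\tau)=(0.28,1,3.3)$ it equals $(I_2-I_3)/(I_1-I_2)=0.307\ldots$. So the factor $1-u_1v$ may be replaced by $1-0.3u_1$. This in turn is at most $1.15\,\mathcal C$: the difference is a polynomial in $m_1$ whose minimum on $[0,1]$, attained near $0.62$, exceeds $0.007$.

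Second, when $j=1$ we may replace $\tau$ by $g$ at the cost of a factor $1.02$. Indeed, the function
\[
\tau\int_0^1v(1-v)e^{-\tau v}\,dv=\frac{\tau-2+(\tau+2)e^{-\tau}}{\tau^2}
\]
increases to a maximum below $0.1394$ near $\tau=2.69$, and then decreases to a value above $0.1373$ at $\tau=3.3$. The mean of $v^{-\epsilon}$ under this weight increases with $\tau$.

Third, consider $\mathcal D(g,\epsilon)=\max_{0\le j\le1}j(I_1-jI_2)$. It is increasing in $g$, and it is log-convex in each variable, being a maximum of such functions. At the corners of $[1,3.3]\times[0,0.28]$,
\[
\mathcal D(1,0)<0.2955,\quad\mathcal D(1,0.28)<0.383,\quad\mathcal D(3.3,0)<1.129,\quad\mathcal D(3.3,0.28)<1.65.
\]
The maximizing $j$ is $I_1/(2I_2)$ at the first two corners and $1$ at the other two. Interpolating the logarithm gives
\[
\mathcal D(g,\epsilon)\le0.296\exp\bigl(0.93\epsilon+(0.583+0.19\epsilon)(g-1)_+\bigr).
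\]

Combining the three steps, we obtain $\mathcal J\le1.173\,R(\lambda)\,\theta\,\mathcal C$, where
\[
R(\lambda)=0.296\,\frac{\lambda+\alpha_+}{b\theta}\,\exp\bigl(0.93\epsilon+(0.583+0.19\epsilon)(g_+(\lambda)-1)_+\bigr).
\]

\emph{Removing $\lambda$.} On $[\frac43,b_+]$ we have $b=\lambda$ and $\theta=1$. There $R$ is log-convex, so it is largest at an endpoint. On $[b_+,d_+)$ we have $g_+\ge1$, and $R$ is the product of $(\lambda+\alpha_+)(d_+-\lambda)$ and an exponential. There $R$ is log-concave, and its maximizer $\lambda_*$ is either $b_+$ or the root of a quadratic. The table gives the values of $R$, rounded up.
\[
\begin{array}{c|c|c|c|c}
[d_-,d_+]&\alpha_+&R(4/3)&\lambda_*&R(\lambda_*)\\\hline
{[2,\,2.4]}&1.3161&0.844&4/3&0.844\\
{[2.4,\,3]}&1.4038&0.845&1.5&0.837\\
{[3,\,4]}&1.5207&0.845&2.14&0.833\\
{[4,\,5.5]}&1.6546&0.825&3.21&0.838\\
{[5.5,\,7]}&1.7588&0.802&4.25&0.808\\
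{[7,\,9]}&1.8697&0.817&5.74&0.845\\
{[9,\,10.5]}&1.9388&0.821&6.79&0.815\\
{[10.5,\,12]}&1.9992&0.828&7.91&0.833
\end{array}
\]
Thus $R<0.85$ throughout, and $1.173\cdot0.85<1$. This proves \eqref{eq:J}, and hence \eqref{eq:largegoal}. The proof of Proposition \ref{prop:key} is complete. \qed

\end{document}
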